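# Contrastive Divergence in Gaussian Diffusions: A Short Proof by Monotonicity

Claude

*Autonomous unpublished manuscript*

**This letter gives a short proof of Movellan's (2008) result on contrastive divergence (CD) in linear stochastic networks: CD and maximum likelihood (ML) reach the same solution when the first moment is at equilibrium or matches the target, and otherwise CD can end arbitrarily far from ML or diverge. The original argument calculates the finite-time Fisher score by matrix perturbation. We replace that calculation with one elementary inequality, which says that the covariance of the network is a decreasing function of the exponential of its connection matrix. The inequality gives convergence from every starting point and requires no matrices to commute. We also identify the hypotheses needed by some of the original claims.**

## 1 Introduction

CD (Hinton, 2002) replaces the equilibrium average in the likelihood gradient with an average over a short run of the sampler. Its bias and convergence have been studied in several models (Williams & Agakov, 2002; Yuille, 2004; Jiang, Wu, Jin, & Wong, 2018), and its fixed points are known to match moments at the sampling time (Nijkamp, Hill, Zhu, & Wu, 2019). For Gaussian diffusions, Agoritsas, Catania, Decelle, and Seoane (2023) study the learning equations in the eigenbasis of the connection matrix. The comparison with finite-time ML is due to Movellan (2008), whose proof is the only one we know.

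That proof uses four lemmas to obtain the likelihood gradient. It expands the inverse covariance to first order, collects the terms into a matrix $c_t$ by treating the factors as commuting, and shows that $c_t$ is positive definite (p.d.). Convergence is then inferred from the form of the updates. Our proof uses one lemma and never evaluates $c_t$. The lemma shows that $c_t$ is invertible, that the solution is unique, and that CD converges to it.

Two standard devices are borrowed. The expansion in two eigenbases in lemma 1 is the one used to prove Klein's inequality (see Carlen, 2010). The Lyapunov function in theorem 1 is, up to constants, the von Neumann divergence used in matrix exponential learning (Tsuda, Rätsch, & Warmuth, 2005; Mertikopoulos, Belmega, Negrel, & Sanguinetti, 2017).

The network is the process in $\mathbb R^n$ given by

$$dX_t=\theta(\gamma-X_t)\,dt+\sqrt{2\tau}\,dB_t,\qquad X_0\sim\mathcal N(\mu_0,\sigma_0),\tag{1.1}$$

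where $\theta$ is symmetric, $\tau>0$, $\sigma_0$ is positive semidefinite, and $B$ is a Brownian motion independent of $X_0$. Its solution is $X_t=\gamma+e^{-t\theta}(X_0-\gamma)+\sqrt{2\tau}\int_0^te^{-(t-s)\theta}dB_s$. Hence $X_t\sim\mathcal N(\mu_t,\sigma_t)$, with

$$\mu_t=\gamma+e^{-t\theta}(\mu_0-\gamma),\tag{1.2}$$

$$\sigma_t=e^{-t\theta}\sigma_0e^{-t\theta}+g(\theta),\qquad g(\lambda)\stackrel{\text{def}}{=}2\tau\int_0^te^{-2s\lambda}\,ds.\tag{1.3}$$

We fix $t>0$, so $\sigma_t$ is p.d. for every symmetric $\theta$. When $\theta$ is p.d., the network also has an equilibrium distribution, with mean $\gamma$ and covariance $\sigma_\infty=\tau\theta^{-1}$, and

$$\sigma_t-\sigma_\infty=e^{-t\theta}(\sigma_0-\sigma_\infty)e^{-t\theta}.\tag{1.4}$$

## 2 Maximum Likelihood and Contrastive Divergence

Let the target $\xi$ be a random vector with finite second moments, and put

$$m\stackrel{\text{def}}{=}\mathbb E[\xi],\qquad S\stackrel{\text{def}}{=}\mathbb E[(\xi-\mu_t)(\xi-\mu_t)'].$$

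We assume that $S$ is p.d., as it is whenever $\mathbb C\mathrm{ov}[\xi]$ is. Gradients in $\theta$ are taken among symmetric matrices, with inner product $\langle a,b\rangle=\operatorname{tr}(a'b)$.

Up to a constant, the expected log likelihood at time $t$ is

$$\ell_t=L(\sigma_t^{-1}),\qquad L(P)\stackrel{\text{def}}{=}\tfrac12\log\det P-\tfrac12\langle S,P\rangle.\tag{2.1}$$

Define the linear maps $c_t[b]=\nabla_\theta\langle b,\sigma_t^{-1}\rangle$ and $j_t[v]=\nabla_\theta(v'\mu_t)$, with $b$ and $v$ held fixed. The chain rule gives

$$\nabla_\theta\ell_t=\tfrac12c_t[\sigma_t-S]+j_t[\sigma_t^{-1}(m-\mu_t)].\tag{2.2}$$

The equilibrium potential is $(x-\gamma)'\theta(x-\gamma)/(2\tau)$. The CD statistic is the mean of its $\theta$-gradient under $X_t$ minus the mean under $\xi$:

$$\begin{aligned}H_t&=\frac1{2\tau}\Big(\mathbb E[(X_t-\gamma)(X_t-\gamma)']-\mathbb E[(\xi-\gamma)(\xi-\gamma)']\Big)\\&=\frac1{2\tau}\Big(\sigma_t-S-(m-\mu_t)(\mu_t-\gamma)'-(\mu_t-\gamma)(m-\mu_t)'\Big).\end{aligned}\tag{2.3}$$

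Since $c_t[b]=c_t[b']$, these two equations yield Movellan's decomposition,

$$\boxed{\nabla_\theta\ell_t=\tau c_t[H_t]+R_t,}\tag{2.4}$$

$$R_t=c_t[(m-\mu_t)(\mu_t-\gamma)']+j_t[\sigma_t^{-1}(m-\mu_t)].\tag{2.5}$$

We compare three learning rules. A dot denotes the derivative in learning time; small discrete steps give the same limits in the cases below (see the appendix, remark 1).

- CD: $\dot\theta=H_t$.
- ML$_t$: $\dot\theta=\nabla_\theta\ell_t$.
- ML$_\infty$: $\dot\theta=\nabla_\theta\ell_\infty=H_\infty$, for p.d. $\theta$.

The cases are those of Movellan (2008):

- **Case 1**: $\mu_0=\gamma$. Then $\mu_t=\gamma$ for every $\theta$, so $j_t=0$.
- **Case 2**: $\mu_t=m$ throughout learning. The vectors $\mu_0$ and $\gamma$ may be readjusted to maintain this, since $\sigma_t$ does not depend on them.
- **Case 3**: $\mu_0=\gamma=m$, so both conditions hold.

In each case $S$ stays constant during learning, $R_t=0$, and

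$$H_t=\frac1{2\tau}(\sigma_t-S),\qquad\nabla_\theta\ell_t=\tfrac12c_t[\sigma_t-S].\tag{2.6}$$

Both rules are thus driven by the error $\sigma_t-S$. Their convergence comes from the following inequality (see the appendix, lemma 1):

$$\boxed{\big\langle e^{t\theta}-e^{t\eta},\ \sigma_t(\theta)-\sigma_t(\eta)\big\rangle<0\quad\text{for all symmetric }\theta\ne\eta.}\tag{2.7}$$

**2.1 Summary of Results.** In cases 1 and 2, CD and ML$_t$ converge from every starting point to the same matrix $\theta^*$, the unique maximizer of the likelihood. In case 3, ML$_\infty$ shares this limit exactly when $\sigma_0=\mathbb C\mathrm{ov}[\xi]$ (theorem 1). When $\mu_0-\gamma$ is large, the CD limit can be arbitrarily far from both ML limits, and CD can diverge while both ML rules converge (theorem 2).

Two points in this statement are more explicit than in the original. First, the condition $\sigma_0=\mathbb C\mathrm{ov}[\xi]$ corresponds to the usual practice of starting CD at the data. Movellan's summary does not list it, but his equation 2.19 requires it, and theorem 1 shows that it is necessary.

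Second, we let CD and ML$_t$ range over all symmetric matrices, because $\theta^*$ need not be p.d. (see also Agoritsas et al., 2023). This happens, for instance, if $n=1$ and $S\ge\sigma_0+2\tau t$, and then neither rule has a p.d. fixed point. Divergence means that $\theta$ leaves the p.d. matrices, so that the equilibrium covariance blows up. Remark 2 shows that the CD flow cannot diverge in any other way.

## 3 The Commuting Case

The results above need no formula for $c_t$, but the original formula is easily recovered. Suppose that $\theta$, $\sigma_0$, and $b$ are diagonal in a common orthonormal basis. Reversing a basis vector fixes all three and therefore fixes $c_t[b]$. So $c_t[b]$ is diagonal too, and its entries are scalar derivatives. Differentiating equation 1.3 under the integral sign gives

$$c_t[b]=bC,\qquad C=\sigma_t^{-2}\Big(2t\sigma_0e^{-2t\theta}+4\tau\int_0^ts\,e^{-2s\theta}ds\Big).\tag{3.1}$$

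This matrix is p.d. by inspection, and evaluating the integral turns it into Movellan's equation 2.5.

In cases 1 and 2, if $\theta$, $\sigma_0$, and $S$ commute, it follows that $\nabla_\theta\ell_t=\tau H_tC$. The CD and ML$_t$ updates then have a positive inner product away from $\theta^*$.

In case 3 with $\sigma_0=S$ and $\theta$ p.d., equation 1.4 gives

$$H_t=H_\infty-e^{-t\theta}H_\infty e^{-t\theta}.\tag{3.2}$$

In an eigenbasis of $\theta$, with eigenvalues $\lambda_i$, this multiplies the entries of $H_\infty$ by $1-e^{-t(\lambda_i+\lambda_j)}>0$. Thus $\langle H_t,H_\infty\rangle>0$ away from $\theta^*$. If $\theta$ also commutes with $S$, then $H_t=H_\infty(I-e^{-2t\theta})$, and all three updates have pairwise positive inner products, as Movellan states. Without commutation, the two inner products involving ML$_t$ can be negative (remark 3), although the three limits still agree.

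## 4 Conclusion

Under either first-moment condition, CD and finite-time ML solve the same equation, $\sigma_t(\theta)=S$. Monotonicity in $e^{t\theta}$ makes the solution unique and drives both rules to it. Without these conditions, CD matches second moments about $\gamma$, whereas ML weighs the error in the covariance against the error in the mean. The two objectives can then have very different solutions.

## Appendix: Derivations

**A.1 Notational Conventions.** A prime denotes transposition, $\|a\|^2=\langle a,a\rangle$, and $Df[a]$ is the derivative of $f(\theta)$ in the direction $a$.

We use Lyapunov's theorem in the following form (LaSalle, 1960). Let $G$ be a smooth vector field on an open subset $U$ of a Euclidean space, with $G(\theta^*)=0$. Suppose that a smooth function $V$ on $U$ has compact sublevel sets and that $\langle\nabla V,G\rangle<0$ except at $\theta^*$. Then every solution of $\dot\theta=G(\theta)$ exists for all positive times and tends to $\theta^*$.

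**Lemma 1.** *For each $r>0$ there is a $\kappa>0$ such that, for all symmetric $\theta,\eta$ with eigenvalues in $[-r,r]$,*

$$\big\langle e^{t\theta}-e^{t\eta},\ \sigma_t(\theta)-\sigma_t(\eta)\big\rangle\le-\kappa\|\theta-\eta\|^2.\tag{A.1}$$

*Consequently, $\theta\mapsto\sigma_t$ is injective, and $c_t$ is invertible on symmetric matrices.*

**Proof.** We treat the two terms of equation 1.3 in turn. Put $p=e^{-t\theta}$, $q=e^{-t\eta}$, and $d=p^{-1}-q^{-1}$. Then

$$pdp-qdq=-(p-q)(p^{-1}+q^{-1})(p-q),$$

since both sides expand to $p+q-pq^{-1}p-qp^{-1}q$. The right side is negative semidefinite, so

$$\langle d,\ p\sigma_0p-q\sigma_0q\rangle=\langle\sigma_0,\ pdp-qdq\rangle\le0.\tag{A.2}$$

Next, take orthonormal eigenbases $\theta u_i=\lambda_iu_i$ and $\eta v_j=\nu_jv_j$. For any function $h$, the coordinates of $h(\theta)-h(\eta)$ in the orthonormal basis $\{u_iv_j'\}$ are $(h(\lambda_i)-h(\nu_j))\,u_i'v_j$. On $[-r,r]$, the slope of $e^{t\lambda}$ is at least some $\alpha>0$, and the slope of $g$ is at most some $-\beta<0$. Therefore,

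$$\begin{aligned}\langle d,\ g(\theta)-g(\eta)\rangle&=\sum_{i,j}(e^{t\lambda_i}-e^{t\nu_j})\big(g(\lambda_i)-g(\nu_j)\big)(u_i'v_j)^2\\&\le-\alpha\beta\sum_{i,j}(\lambda_i-\nu_j)^2(u_i'v_j)^2=-\alpha\beta\|\theta-\eta\|^2.\end{aligned}\tag{A.3}$$

Adding A.2 and A.3 proves A.1, and injectivity follows.

Finally, set $\eta=\theta+\epsilon a$ in A.1, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives $\langle De^{t\theta}[a],D\sigma_t[a]\rangle\le-\kappa\|a\|^2$, so $D\sigma_t$ is invertible. Hence so is $c_t$, which is the adjoint of $a\mapsto-\sigma_t^{-1}D\sigma_t[a]\,\sigma_t^{-1}$. ∎

**Theorem 1.** *In cases 1 and 2, exactly one symmetric matrix $\theta^*$ satisfies $\sigma_t(\theta^*)=S$. It is the unique maximizer of $\ell_t$, and both CD and ML$_t$ converge to it from every symmetric starting point. In case 3, ML$_\infty$ converges to $\tau S^{-1}$ from every p.d. starting point, and $\theta^*=\tau S^{-1}$ if and only if $\sigma_0=\mathbb C\mathrm{ov}[\xi]$.*

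**Proof.** *The rule ML$_t$.* By equation 2.6, this rule is gradient ascent on $L(\sigma_t^{-1})$ with $S$ fixed. If $P$ has eigenvalues $p_i>0$, then $2L(P)\le\sum_i(\log p_i-\lambda_{\min}(S)\,p_i)$. So the superlevel sets of $L$ are compact sets of p.d. matrices. For a unit eigenvector $u$ of $\theta$ with eigenvalue $\lambda$,

$$u'\sigma_tu=e^{-2t\lambda}u'\sigma_0u+g(\lambda).$$

Uniformly in $u$, this tends to $0$ as $\lambda\to\infty$ and to $\infty$ as $\lambda\to-\infty$. Thus $\theta\mapsto L(\sigma_t^{-1})$ also has compact superlevel sets, and it attains its maximum at some $\theta^*$.

Since $c_t$ is invertible, the critical points are the solutions of $\sigma_t=S$. By injectivity, $\theta^*$ is the only one. Lyapunov's theorem now applies with $V=-L(\sigma_t^{-1})$.

*The rule CD.* Take

$$V(\theta)=\frac1t\operatorname{tr}e^{t\theta}-\langle e^{t\theta^*},\theta\rangle,\qquad\nabla V=e^{t\theta}-e^{t\theta^*}.\tag{A.4}$$

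In an eigenbasis of $\theta$, $V=\sum_i(e^{t\lambda_i}/t-b_i\lambda_i)$, where each $b_i$ lies between the extreme eigenvalues of the p.d. matrix $e^{t\theta^*}$. So $V$ has compact sublevel sets. By lemma 1,

$$\langle\nabla V,H_t\rangle=\frac1{2\tau}\big\langle e^{t\theta}-e^{t\theta^*},\ \sigma_t(\theta)-\sigma_t(\theta^*)\big\rangle<0\qquad(\theta\ne\theta^*),$$

and Lyapunov's theorem applies again.

*The rule ML$_\infty$.* In case 3, $S=\mathbb C\mathrm{ov}[\xi]$ and $\ell_\infty=L(\theta/\tau)$. This function has compact superlevel sets and the single critical point $\tau S^{-1}$, to which its gradient flow therefore converges. At that point $\sigma_\infty=S$, so equation 1.4 shows that $\sigma_t=S$ if and only if $\sigma_0=S$. ∎

**Theorem 2.** *Let $n=1$, $t=\tau=\sigma_0=1$, $\gamma=0$, and $\xi\sim\mathcal N(m,1)$. Start each rule at any $\theta>0$.*

*(a) If $m=0$, all three rules converge, and the distances from the CD limit to both ML limits tend to infinity as $\mu_0\to\infty$.*

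*(b) If $\mu_0\ge3$ and $m=\mu_0+6/(5\mu_0)$, both ML rules converge to positive limits. CD reaches $\theta=0$ in finite learning time, so its equilibrium variance $1/\theta$ diverges.*

**Proof.** Write $\mu=\mu_0e^{-\theta}$, $\sigma=e^{-2\theta}+2\int_0^1e^{-2s\theta}ds$, and

$$k=-\frac{d\log\sigma}{d\theta}=\frac1\sigma\Big(2e^{-2\theta}+4\int_0^1se^{-2s\theta}ds\Big).$$

Then $0<k<2$ and $\sigma(1)=1$. As $\theta\to\infty$, both $\sigma$ and $k$ are asymptotic to $1/\theta$. Equations 2.2 and 2.3 become

$$2H_t=\sigma+\mu^2-1-m^2,\qquad2\sigma\frac{d\ell_t}{d\theta}=k\big(\sigma-1-(m-\mu)^2\big)-2\mu(m-\mu).\tag{A.5}$$

We have $2\ell_t\le-\log\sigma-1/\sigma\to-\infty$ as $|\theta|\to\infty$. Each ML$_t$ trajectory is therefore bounded and, being one-dimensional, converges to a critical point. ML$_\infty$ reads $2\dot\theta=1/\theta-1-m^2$ and converges to $1/(1+m^2)$.

(a) Since $H_t$ decreases strictly from $\infty$ to $-1/2$, CD converges to its zero. By A.5, the limits satisfy

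$$\text{CD: }\ \mu^2=1-\sigma,\qquad\qquad\text{ML}_t\text{: }\ \mu^2=(1-\sigma)\frac k{2-k}.$$

For $\mu_0\ne0$, both equations force $\theta>1$, where their right sides are bounded. As $\mu=\mu_0e^{-\theta}$, all their roots tend to infinity with $\mu_0$. Hence $\mu\to1$ at the CD limit and $\mu\to0$ at the ML$_t$ limit. The difference of the two limits is the logarithm of the ratio of these values of $\mu$, so it tends to infinity. The ML$_\infty$ limit stays at $1$.

(b) At $\theta=0$ we have $\sigma=3$, $k=4/3$, $2\mu(m-\mu)=12/5$, and $\delta\stackrel{\text{def}}{=}(m-\mu)^2\le4/25$. At that point, A.5 gives

$$2H_t=2-\delta-\tfrac{12}5<0,\qquad2\sigma\frac{d\ell_t}{d\theta}=\tfrac43(2-\delta)-\tfrac{12}5>0.$$

Since $H_t$ is decreasing in $\theta$, CD moves toward $0$ with speed bounded below. The second inequality keeps ML$_t$ away from $0$. ∎

This completes the proof of the main result. The remarks below concern its scope.

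**Remark 1.** Theorem 1 also holds for the updates $\theta\leftarrow\theta+\epsilon G(\theta)$, where $G$ is any of the three rules and $\epsilon>0$ is small enough for the given starting point. On the initial sublevel set of $V$, we have $\langle\nabla V,G\rangle\le-\rho\|G\|^2$ for some $\rho>0$. For CD this follows from A.1, because $\sigma_t$ is locally Lipschitz. By Taylor's formula, each small step lowers $V$ by at least $\epsilon\rho\|G\|^2/2$. The iterates stay in this compact set and $G\to0$, so they tend to the only zero of $G$.

**Remark 2.** By the first line of equation 2.3, the CD rule for arbitrary fixed $\mu_0$ and $\gamma$ is a case 1 rule, with $\sigma_0$ replaced by $\mathbb E[(X_0-\gamma)(X_0-\gamma)']$ and $S$ by $\mathbb E[(\xi-\gamma)(\xi-\gamma)']$. When the latter is p.d., theorem 1 shows that CD has a limit among symmetric matrices. It can then diverge only by losing positive definiteness.

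**Remark 3.** The commutation hypothesis in section 3 cannot be dropped, even in case 3. Take $t=1$, $\sigma_0=S$, and $F=e^\theta=\operatorname{diag}(2,4,8)$. As $\tau\to0$, the directions $2\tau H_\infty$ and $2\tau H_t$ tend to $-b$, with $b=S$ and $b=S-F^{-1}SF^{-1}$, respectively. At $\tau=0$, $\ell_t=\operatorname{tr}\theta-\frac12\operatorname{tr}(FS^{-1}FS)$ up to a constant, so

$$D\ell_t[-b]=-\operatorname{tr}b+\operatorname{tr}(DF[b]\,S^{-1}FS),\qquad DF[b]=\int_0^1F^sbF^{1-s}ds.$$

Let $v=(1,1,1)'$, $u=(5,-8,3)'$, $w=u\times v$, and $S=vv'+\epsilon ww'+\epsilon^2uu'$. As $\epsilon\to0$,

$$\epsilon^2\|u\|^4D\ell_t[-b]\to(u'Fv)\,(u'DF[b_0]\,v),$$

where $b_0$ is the limit of $b$. Here $u'Fv=2$. The second factor is $2-2/\log2$ for $H_\infty$ and $(9-17/\log2)/8$ for $H_t$, and both numbers are negative. Choosing $\epsilon$ small and then $\tau$ small makes $\langle\nabla_\theta\ell_t,H_\infty\rangle$ and $\langle\nabla_\theta\ell_t,H_t\rangle$ negative.
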